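# Periodic Bandits from Full-Information Learners: Optimal Black-Box Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic EXP4 stores weights for every partition it competes with, so it cannot handle exponentially large families of periodic patterns. Some of these families can be learned efficiently under full information. We determine what such a learner is worth under bandit feedback.

Suppose that the number of arms is fixed, that the policies repeat with a known cycle length $Q\le T$, and that the learner has a standard second-order regret bound with complexity $D$. We give a reduction with pseudo-regret $\tilde O(D^{1/3}Q^{1/6}\sqrt T)$ against oblivious adversaries. Against adaptive adversaries we obtain $\tilde O(\min\{(DQ)^{1/4}\sqrt T,\ D^{1/3}T^{2/3}\})$. Both rates are optimal up to logarithmic factors among black-box reductions, provided that $D\le Q$ and that $D$ exceeds a constant times the logarithm of the number of calls to the learner.

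As an example, consider policies that quantize the sum of two arbitrary signals with known periods at most $n$ into a fixed number of levels. For $T\ge n^2$ we obtain polynomial-time regret $\tilde O(n^{2/3}\sqrt T)$ against oblivious adversaries and $\tilde O(n^{3/4}\sqrt T)$ against adaptive ones. Under the planted clique conjecture, the exponent $3/4$ is optimal for three or more levels and horizons $T=n^c$ with $c>5/2$.

## 1 Introduction

In an adversarial bandit problem, a player repeatedly picks one of $K$ arms and sees only the reward of that arm. Oh, Meetoo Appavoo and Gilbert [1] observed that the best fixed arm is a weak benchmark for wireless network selection, because the best network changes with the time of day. They proposed competing with a family $F$ of partitions of time, where the benchmark assigns one arm to each part. Their algorithm, Periodic EXP4, avoids enumerating the assignments of arms to parts.

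It still enumerates $F$, and natural families are large. Suppose that the load on a network is the sum of two cycles, each of length about $n$. A user wants one network when the load is low, another when it is moderate, and a third when it is high. This rule has about $2n$ parameters, and there are exponentially many partitions of this kind.

There are two standard efficient alternatives.

- **Ignore the structure.** If all policies repeat every $Q$ rounds, run a separate copy of EXP3 for each position in the cycle. The regret is about $\sqrt{QT}$. In the example, $Q\approx n^2$.
- **Ignore the repetition.** Take a full-information learner with regret $\sqrt{DT}$ and feed it estimates from uniformly random exploration. The regret is about $D^{1/3}T^{2/3}$. In the example, $D\approx n$ is achievable.

This paper finds the best black-box way to use structure and repetition together.

### 1.1 Contributions

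The table gives the rates for fixed $K$, up to logarithmic factors. Section 4 states the required guarantee of the learner.

| Adversary | Regret | Upper bound | Black-box lower bound |
|---|---|---|---|
| Oblivious | $D^{1/3}Q^{1/6}\sqrt T$ | Theorem 3 | Theorem 5(a) |
| Adaptive | $\min\{(DQ)^{1/4}\sqrt T,\ D^{1/3}T^{2/3}\}$ | Theorem 2 | Theorem 5(b) |

The first row is our main result. It improves on one EXP3 per position by a factor $(Q/D)^{1/3}$, and on uniform exploration by a factor $(T/Q)^{1/6}$. The algorithm tests neglected arms at random resolutions and hides these tests from the learner. It reports a success as a rare, large reward, and it pays for the report by betting on the tested arm.

The lower bounds are unconditional. They hold for $40\le D\le Q\le T$ against reductions that make up to $e^{D/2}/100$ calls, even if the reduction may copy and restart the learner.

For two superposed cycles with known periods, the reductions lower the polynomial-time regret from $n\sqrt T$ to $n^{2/3}\sqrt T$ and $n^{3/4}\sqrt T$, respectively (Corollary 4). Assuming the planted clique conjecture, no polynomial-time algorithm improves the adaptive exponent with three or more labels and $T=n^c$, $c>5/2$ (Theorem 6).

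## 2 Related work

EXP3 and EXP4 are due to Auer et al. [2]. Uniform exploration is the usual way to obtain a contextual bandit algorithm from a classification algorithm, and it gives $T^{2/3}$ rates [4, 5].

Other kinds of access allow better rates. With an exact optimization oracle for $N$ policies and $Q$ known contexts, Context-FTPL has regret of order $Q^{1/4}\sqrt{KT\log N}$ [6]. The factor $Q^{1/4}$ of Theorem 2 therefore has a precedent. We obtain it from an online learner and prove that it is then necessary. Banihashem and Hajiaghayi [7] obtain near-optimal regret from an exact oracle when contexts are i.i.d. and can be sampled. Foster and Rakhlin [8] use a regression oracle and a well-specified reward model. We assume neither exact optimization nor a reward model.

Randomly scheduled tests at several scales appear in non-stationary bandits [9, 10]. Qian and Wei [11] and Zhang [12] use gains from successful exploration to pay for further exploration against oblivious adversaries. Our main algorithm uses both ideas for a different purpose. Our adaptive monitor is a one-dimensional log-barrier method, in the spirit of [13].

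Our learner for two cycles combines the decomposition of threshold matrices of Hazan, Kale and Shalev-Shwartz [14] with Christiano's log-determinant regularizer [15].

For the lower bounds, the adversary that withdraws a reward after enough exploration follows Marinov and Zimmert [16]. Hiding a good policy behind an oracle follows Hazan and Koren [17]. Planted clique was used for regret lower bounds in [18], and the passage from one planted clique to many appears in [19]. Golowich, Moitra and Rohatgi [20] separate exploration from prediction computationally in block MDPs.

## 3 Wireless Network Selection

A device selects one of $K$ networks in each time slot and observes the resulting data rate. If other users ignore the device, the rates form an oblivious sequence. If they react to it, the rates are adaptive. We assume a known common cycle. In the simulations of [1], for instance, every partition repeats after $1440$ slots.

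Our running example is the **two-cycle family** $F_{\tau_1,\tau_2,P}$. Choose arbitrary real functions $u,v$, and split the real line into $P$ intervals that are closed on the left. Label round $t$ by the interval that contains
$$u(t\bmod\tau_1)+v(t\bmod\tau_2).$$
The family consists of all partitions obtained in this way. They all repeat after $Q=\tau_1\tau_2$ rounds.

Let $\tau_1,\tau_2\le n$. A partition is determined by the ordering of the values of $u$, together with $P-1$ cut positions in that ordering for each argument of $v$. Hence $\log|F|=O(Pn\log n)$. For fixed $K$ and $P$, the bound of [1] is $\tilde O(\sqrt{nT})$, but the algorithm takes exponential time.

## 4 Periodic Bandit Problem

### 4.1 Periodic Regret

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $i$ has reward $x_i(t)\in[0,1]$, and the player chooses arm $a(t)$. An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary chooses $x(t)$ after seeing the earlier rounds.

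The *phase* of round $t$ is $z_t=t\bmod Q$, where $Q\le T$ is known. A policy maps phases to arms. For a class $\Pi$ of policies, regret means the pseudo-regret
$$R_\Pi(T)=\max_{\pi\in\Pi}E\sum_{t=1}^T\big(x_{\pi(z_t)}(t)-x_{a(t)}(t)\big).$$
If $\Pi$ consists of all assignments of arms to the labels of partitions in $F$, this is the generalized periodic regret of [1]. Throughout, $m=\lceil T/Q\rceil$ and $\Lambda=\ln(KT)$.

### 4.2 Full-Information Learners

A learner receives a phase $z_t$, outputs a distribution $q(t)$ on the arms, and then receives a gain vector $g(t)\in\mathbb R^K$.

**Definition.** Let $D\ge1$. A *$D$-learner* for $\Pi$ takes a parameter $\mu>0$. For all sequences of phases and gains, and all $\pi\in\Pi$, it guarantees
$$\sum_t\big(g_{\pi(z_t)}(t)-\langle q(t),g(t)\rangle\big)\le \frac D\mu+\mu\sum_t\|g(t)\|_2^2.\tag{1}$$

This is the usual guarantee of mirror descent and follow-the-regularized-leader. The predictions need not be mixtures of policies in $\Pi$.

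The two alternatives from the introduction have the following bounds, against either adversary. One EXP3 per phase has regret
$$O\big(\sqrt{KQT\Lambda}\big).\tag{2}$$
Uniform exploration plays a uniformly random arm $a$ with probability $\gamma$ and feeds $g=(K/\gamma)x_ae_a$. Otherwise it follows the learner and feeds $g=0$. Its regret is at most $\gamma T+D/\mu+\mu K^2T/\gamma$, which after tuning is at most
$$3(K^2D)^{1/3}T^{2/3}.\tag{3}$$

## 5 The Monitored Learner

### 5.1 Applying Full-Information Learners to Periodic Bandit Problems

Importance weighting works well for arms to which the learner gives substantial probability. We handle the other arms separately. Each pair $(z,i)$ of a phase and an arm has a *monitor*, which explores arm $i$ at phase $z$ while the learner neglects it.

**Algorithm 1.** The parameters are $0<\theta\le1/K$ and $\eta>0$. Run the learner with $\mu=\theta\eta$. In round $t$:

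1. Obtain $q(t)$. Call arm $i$ *high* if $q_i(t)\ge\theta$, and *low* otherwise. Let $\tilde q(t)$ be $q(t)$ conditioned on the high arms.
2. Draw a *reference arm* $r_t\sim\tilde q(t)$. Independently draw a *ticket*, equal to $0$ with probability $1/2$ and to each arm with probability $1/(2K)$.
3. If the ticket is a low arm $i$, monitor $(z_t,i)$ chooses whether to play $i$ or $r_t$. Only that monitor sees the reward. For any other ticket, play $r_t$.
4. For every low arm $i$, monitor $(z_t,i)$ announces a *credit* $c_i(t)\ge0$. Feed the learner
$$g_i(t)=\begin{cases}c_i(t)&\text{if $i$ is low},\\[2pt] 2\cdot\mathbf 1[\text{ticket}=0]\;x_{r_t}(t)\Big(\dfrac{\mathbf 1[r_t=i]}{\tilde q_i(t)}-1\Big)&\text{if $i$ is high}.\end{cases}$$

The *steps* of monitor $(z,i)$ are the rounds of phase $z$ in which $i$ is low. There are at most $m$ of them. The *advantage* of arm $i$ is $d_i(t)=x_i(t)-\langle\tilde q(t),x(t)\rangle$. The monitor's *profit* is the sum of $x_{a(t)}(t)-x_{r_t}(t)$ over the rounds it controls.

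A monitor has *overhead* $B$ if, with sums taken over its steps,
$$E\sum c\ \ge\ E\sum d,\tag{4}$$
$$\theta\,E\sum(c+\eta c^2)\ \le\ E[\text{profit}]+B.\tag{5}$$
Condition (4) says that the credits do not understate the arm. Condition (5) says that the monitor earns enough to pay for its credits.

**Lemma 1.** *If every monitor has overhead $B$, then Algorithm 1 satisfies*
$$R_\Pi(T)\le\frac{D}{\theta\eta}+2\eta KT+KQB.$$

The proof is in Appendix A.1.

Both of our monitors use *probes*. A probe at rate $w\le1/(4K)$ consists of two disjoint events, each of probability $w$, counting the probability of the ticket. On the first event the monitor plays $i$ and records $o=x_i(t)$. On the second it plays $r_t$ and records $o=-x_{r_t}(t)$. Otherwise $o=0$. Given the past and the current rewards,
$$E[o]=wd=E[\text{profit of the probe}],\qquad E[o^2]\le E|o|\le2w.\tag{6}$$
A monitor plays $r_t$ whenever it has no other instruction.

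### 5.2 A Monitor for Adaptive Adversaries

This monitor keeps a debt $y$, initially $0$, and explores less as the debt grows.

**Algorithm 2.** At each step, probe at rate $w=4\theta/(2+y)$ and let $y'=y-\eta o/w$. Announce $c=\max\{-y',0\}/\eta$, and set $y\leftarrow\max\{y',0\}$.

**Theorem 2.** *Given a $D$-learner for $\Pi$, there is an algorithm whose regret against every adaptive adversary is*
$$O\Big(\min\big\{K^{3/4}(DQ)^{1/4}\sqrt T\,\Lambda,\ \ (K^2D)^{1/3}T^{2/3}\big\}\Big).$$

The proof is in Appendix A.2.

### 5.3 A Monitor for Oblivious Adversaries

Condition (4) concerns only expectations. An advantage of size $h$ can therefore be reported as a credit of size $1/\eta$ with probability about $\eta h$. A test for an advantage of size $h$ costs about $m/h$. Running that test with probability $\eta h$ costs $\eta m$ in expectation, whatever the value of $h$.

Two problems remain. The learner must not know which tests are running, because its predictions determine the future steps of the monitor. We therefore tell it nothing until a test succeeds. Also, a coarse test plays the arm too rarely to pay for its credit. We therefore sometimes attach a two-armed bandit algorithm that plays much more often.

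Let $C$ be a sufficiently large absolute constant, and put
$$\kappa=\frac1{8K},\quad h_0=\sqrt{\frac{C\Lambda m}{\kappa}},\quad h_j=2^jh_0,\quad \kappa_j=4^{-j}\kappa,\quad p_j=\min\{1,4\eta h_j\}.$$
Let $J$ be the least index with $h_J\ge m$.

At each step, the event that the monitor has control is split into disjoint *slots*. There is one probe at rate $\kappa_j$ for each $0\le j\le J$, and one *betting slot* of probability $\kappa$. Their total probability is below $11\kappa/3<1/(2K)$. Slots are drawn whether or not they are in use.

**Algorithm 3.** The monitor runs in successive *lives*. At the first step of a life it announces credit $3h_0$. It also draws $U$ uniformly from $[0,1]$ and, independently, an index $I$ with $\Pr[I=j]=2^{-j-1}$ for $j\ge0$.

1. **Trackers.** Tracker $j\le J$ is *active* if $U\le p_j$. An active tracker uses the probe at rate $\kappa_j$ and maintains $\hat Y^j=\sum o/\kappa_j$ over the current life.
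2. **Stages.** Each tracker starts in stage $0$. In stage $s$, it *fires* if $\hat Y^j\ge(1-s)h_j$, and it moves to stage $s+1$ if $\hat Y^j\le-(s+1)h_j$. On reaching stage $5$, it *retires* and stops probing.
3. **Gambler.** If tracker $I$ exists and is active, run a fresh copy of two-armed EXP3.P during each of its stages $0,\dots,4$. This copy chooses between $i$ and $r_t$ in the betting slots. Its horizon is $\lceil2\kappa m\rceil$ and its confidence parameter is $T^{-7}$.
4. **Report.** When an active tracker fires, announce credit $1/\eta$ and end the life. All other credits are zero.

**Theorem 3.** *Given a $D$-learner for $\Pi$, there is an algorithm whose regret against every oblivious adversary is*
$$O\big(K^{5/6}D^{1/3}Q^{1/6}\sqrt T\,\Lambda^{7/6}\big).$$

The proof, including the choice of $\theta$ and $\eta$, is in Appendix A.3.

### 5.4 Memory and Running Time Costs

Both reductions use at most one prediction and one update of the learner per round. They need $O(K\log T)$ further arithmetic operations per round and store $O(KQ\log T)$ numbers.

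Appendix A.4 gives a polynomial-time learner for the two-cycle family with $D=O(KP^2n\log^2n)$. Since $Q\le n^2$, we obtain the following.

**Corollary 4.** *Fix $K$ and $P$. Let $\tau_1,\tau_2\le n$ be known, and let $T\ge n^2$. For $F_{\tau_1,\tau_2,P}$, polynomial-time algorithms attain regret $\tilde O(n^{2/3}\sqrt T)$ against oblivious adversaries and $\tilde O(n^{3/4}\sqrt T)$ against adaptive adversaries.*

## 6 Lower Bounds

### 6.1 Lower Bounds for Black-Box Reductions

A *black-box reduction* knows $K,Q,T,D$ and has access to $\Pi$ only through the learner. It may start copies with any $\mu$, duplicate them, request predictions, and feed them arbitrary phases and gains. Each such operation is a *call*. Its other computation is unrestricted.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $40\le D\le Q\le T$, and consider a black-box reduction that makes at most $e^{D/2}/100$ calls.*

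*(a) For some class $\Pi$, some $D$-learner for $\Pi$ and some oblivious adversary,*
$$R_\Pi(T)\ge c_0D^{1/3}Q^{1/6}\sqrt T.$$

*(b) For some class $\Pi$, some $D$-learner for $\Pi$ and some adaptive adversary,*
$$R_\Pi(T)\ge c_0\min\{(DQ)^{1/4}\sqrt T,\ D^{1/3}T^{2/3}\}.$$

The learner in the proof runs gradient descent separately on each phase. It reveals the good policy only when (1) is about to force it to. The proof is in Appendices A.5–A.7.

### 6.2 Lower Bound for the Two-Cycle Family

We use the following form of the **planted clique conjecture**. For fixed $\delta>0$ and $k\le M^{1/2-\delta}$, polynomial-size randomized circuits have advantage $o(1)$ in distinguishing $G(M,1/2)$ from the same graph with a random $k$-clique added.

**Theorem 6.** *Assume this conjecture. Fix $K\ge2$, $P\ge3$, $c>5/2$ and $\delta>0$, and let $T=\lceil n^c\rceil$. For every polynomial-time algorithm and all sufficiently large $n$, some adaptive adversary forces regret at least $n^{3/4-\delta}\sqrt T$ with respect to $F_{n,n+1,P}$.*

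The algorithm here need not be a reduction. The proof is in Appendix A.8.

### 6.3 Analysis of Bounds

Our reductions make $O(T)$ calls. For fixed $K$, the upper and lower bounds therefore match up to logarithms whenever $D\le Q$ and $D$ exceeds a constant multiple of $\log T$.

Write $R_{\rm full}=\sqrt{DT}$ and $R_{\rm phase}=\sqrt{QT}$. The optimal oblivious rate is $R_{\rm full}^{2/3}R_{\rm phase}^{1/3}$. For $T\ge Q^{3/2}/\sqrt D$, the optimal adaptive rate is $R_{\rm full}^{1/2}R_{\rm phase}^{1/2}$. On these horizons, an adversary's ability to react costs a factor $(Q/D)^{1/12}$.

## 7 Conclusion

For a fixed number of arms and a known cycle, we have found the optimal black-box conversion from full-information learning to periodic bandits, up to logarithms. The answer depends polynomially on whether the adversary reacts to the player.

We have not optimized the dependence on $K$, and Theorem 3 bounds only the expectation. For the two-cycle family against oblivious adversaries, it remains open whether polynomial time allows an exponent below $2/3$. It would also be useful to extend Theorem 3 to an unknown cycle length.

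## A Appendix: Theoretical Results and Proofs

### A.1 Proof of Lemma 1

For a high arm $i$, the conditional mean of $g_i(t)$ is $d_i(t)$. Moreover,
$$\sum_{i\text{ high}}q_ig_i=0,\qquad E\sum_{i\text{ high}}g_i^2\le2\sum_{i\text{ high}}\frac1{\tilde q_i}\le\frac{2K}\theta .$$
Fix $\pi\in\Pi$. Apply (4) to the monitors $(z,\pi(z))$. Then apply (1), using $q_i<\theta$ for low arms:
$$E\sum_td_{\pi(z_t)}(t)\le E\sum_tg_{\pi(z_t)}(t)\le\frac D{\theta\eta}+2\eta KT+\theta\,E\sum_t\sum_{i\text{ low}}\big(c_i(t)+\eta c_i(t)^2\big).$$
The regret against $\pi$ equals the left side minus the expected total profit. Summing (5) over the $KQ$ monitors proves the lemma. ∎

### A.2 Proof of Theorem 2

The second bound is (3). For the first, set
$$\theta=\tfrac12\sqrt{D/(KQ)},\qquad \eta=(DQ/K)^{1/4}/\sqrt T.$$
If $\theta>1/(8K)$, then $Q<16DK$, and (2) gives the bound. If $\eta>2\theta$, then $T<K^{1/2}Q^{3/2}D^{-1/2}$, and (3) gives it. Assume that neither holds. The probe rates are then valid, since $w\le2\theta\le1/(4K)$.

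Let $y_{\rm end}$ be the final debt. The updates give $\sum c=\sum o/w+y_{\rm end}/\eta$. Together with (6), this proves (4).

For (5), put $s=\eta o/(4\theta)$. Then $|s|\le1/2$ and $2+y'=(2+y)(1-s)$. In particular $y'\ge-1$, so $\eta c\le1$. When $c>0$, resetting the debt to zero raises $\ln(2+y')$ by $\ln\frac2{2-\eta c}\ge\eta c/2$. Since $\ln(1-s)\ge-s-s^2$, each step raises $\ln(2+y)$ by at least $-s-s^2+\eta c/2$.

Sum over the steps and multiply by $4\theta/\eta$:
$$\theta\sum(c+\eta c^2)\le2\theta\sum c\le\sum o+\frac\eta{4\theta}\sum o^2+\frac{4\theta}\eta\ln\Big(1+\frac{y_{\rm end}}2\Big).$$
By (6), $E\sum o$ is the expected profit and $E\sum o^2\le4\theta m$. Also $Ey_{\rm end}\le\eta E\sum|o|/w\le2\eta m$. By Jensen's inequality, the overhead is at most
$$B=\eta m+(4\theta/\eta)\ln(1+\eta m).$$
Substituting into Lemma 1 and using $Qm\le2T$ completes the proof. ∎

### A.3 Proof of Theorem 3

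Set
$$b=\kappa h_0=\sqrt{C\Lambda\kappa m},\qquad \eta=\Big(\frac D{bKT\Lambda^2}\Big)^{1/3},\qquad\theta=\frac{b\eta}{16}.$$
The claimed bound has the same order as $\Lambda^2\eta KT$.

If $h_0>m$, then $T=O(KQ\Lambda)$, and (3) gives the bound. If $288(J+1)\eta h_0>1$, then $\Lambda^2\eta KT=\Omega(\sqrt{KQT\Lambda})$, and (2) gives it. We may therefore assume
$$h_0\le m,\qquad 288(J+1)\eta h_0\le1.\tag{7}$$
These imply $\theta\le1/K$, $p_0<1$, $3h_0\le1/\eta$, $\kappa m\ge C\Lambda$ and $\eta\ge T^{-2}$. For every $j\le J$ they also imply
$$h_j<2m,\qquad\kappa_jh_j^2=C\Lambda m,\qquad1/\kappa_j\le h_j/8.\tag{8}$$

We show that Algorithm 3 has overhead $B=36(J+1)b\eta h_0$. Fix the reward sequence and a monitor $(z,i)$. In Steps 1–5, condition on the history at the start of one of its lives, just before $U$ and $I$ are drawn.

**Step 1: a run that does not depend on $U$ and $I$.** Let $\omega$ contain all future randomness except this pair $(U,I)$, with separate random bits for each round.

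Define the *virtual run* as the execution in which this life never ends and announces no credit after its opening one. In it, simulate every tracker until that tracker fires or retires. For every $j\le J$, also simulate the gambler that would be attached to tracker $j$. The virtual run is a function of $\omega$.

In the actual run, the rewards are fixed. The learner receives only feedback from ticket $0$ and credits. Other monitors observe rewards only in rounds that they control. So this monitor's choices affect the rest of the algorithm only through its credits.

Consequently, the two runs have the same predictions, steps and advantages through the last step of the actual life. Until then, each active tracker and the actual gambler agree with their virtual copies. This is the only use of obliviousness.

**Step 2: a good event.** In the virtual run, let $Y_k$ be the sum of the first $k$ advantages of the life. Let $W_k$ be the sum of $x_i-x_{r_t}$ over the betting slots among these steps. Call $\omega$ *good* if all of the following hold:

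- $|\hat Y^j_k-Y_k|\le h_j/8$ for every $j$, at all steps $k$ through the one at which tracker $j$ stops;
- $|W_k/\kappa-Y_k|\le h_0/8$ for every $k$;
- there are at most $2\kappa m$ betting slots;
- every virtual copy of EXP3.P has realized regret at most $b$ on every prefix of its run.

We use Freedman's inequality [21]. For a martingale with increments bounded by $L$ and total conditional variance at most $V$,
$$\Pr\big[\max_k|M_k|\ge x\big]\le2\exp\Big(-\frac{x^2}{2V+2Lx/3}\Big).$$
For the first condition, take $L=2/\kappa_j$ and $V=2m/\kappa_j$. By (8), the failure probability for each $j$ is at most $2e^{-C\Lambda/300}$. The same bound holds for the second condition. It also holds for the third, because $\kappa m\ge C\Lambda$.

With two arms, horizon $H$ and confidence parameter $\delta$, EXP3.P has regret at most $5.15\sqrt{2H\ln(2/\delta)}$ with probability at least $1-\delta$, even against adaptive rewards [3, Section 3.2]. For large $C$, this is at most $b$. The bound applies to any fixed prefix, by padding the prefix with zero rewards. A union bound over trackers, stages and prefix lengths gives
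$$\Pr[\omega\text{ is not good}]\le T^{-3}.$$

**Step 3: if no coarse tracker fires, the advantage is small.** Let $\omega$ be good and let $\ell\le J$. We claim:
$$\text{if no virtual tracker }j\ge\ell\text{ has fired by step }k,\text{ then }Y_k\le\tfrac98h_\ell.\tag{9}$$

Tracker $J$ never retires, because $|Y_k|\le m\le h_J$. Let $j\ge\ell$ be the least index whose tracker has not retired by step $k$.

If $j=\ell$, then $\hat Y^\ell_k<h_\ell$, which gives (9).

Otherwise, tracker $j-1$ retired at some step $k'\le k$. Then $Y_{k'}\le-(5-\frac18)h_j/2$, so $\hat Y^j_{k'}<-2h_j$. Tracker $j$ is therefore in stage at least $2$ after step $k$. It has not fired, so $\hat Y^j_k<-h_j$ and $Y_k<0$. This proves (9).

**Step 4: the credits cover the advantage.** Let $Y$ be the total advantage during the actual life. Let $p$ be the probability that this life ends with a report.

Fix a good $\omega$. If no virtual tracker ever fires, (9) gives $Y\le2h_0$.

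Otherwise, let $j^*$ be the largest index that fires in the virtual run. The $p_j$ are nondecreasing, so the actual life ends with a report exactly when $U\le p_{j^*}$. Given $\omega$, this has probability $p_{j^*}$. We bound $Y$ in two ways.

- We have $Y\le4h_{j^*}$. If $j^*<J$, apply (9) with $\ell=j^*+1$. If $j^*=J$, use $Y\le m$.
- We have $Y\le1/\eta$. If every $p_j<1$, then $Y\le h_J<1/\eta$. Otherwise, let $\ell\ge1$ be the least index with $p_\ell=1$, so that $h_\ell<1/(2\eta)$. All trackers $j\ge\ell$ are active, so none of them fires before the last step of the life. By (9), $Y\le\frac98h_\ell+1\le1/\eta$.

Together these give $Y\le p_{j^*}/\eta$. Averaging over $\omega$,
$$EY\le p/\eta+2h_0+mT^{-3}\le p/\eta+3h_0 .$$
The right side is the expected credit of the life. Summing over lives proves (4).

**Step 5: the profit of one life.** By (8), tracker $j$ always has $\hat Y^j\ge-6h_j$. Its recorded observations therefore sum to at least $-6\kappa_jh_j=-6b2^{-j}$. By (6), its expected profit is at least $-6bp_j2^{-j}$.

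Now consider the gambler, for a good $\omega$. In each stage, its profit is at least $\max\{0,\Delta W\}-b$, where $\Delta W$ is the increase of $W$ over the part of the stage that it plays.

Suppose that tracker $j$ ends the life by firing. During its last stage, $\hat Y^j$ rises by at least $h_j$. Hence $Y_k$ rises by at least $3h_j/4$, and $W_k$ rises by at least $\kappa h_j/2=2^{j-1}b$.

The index $I$ is independent of $(\omega,U)$ and equals this $j$ with probability $2^{-j-1}$. A report therefore contributes at least $b/4$ to the gambler's expected profit. The regret terms of the at most five stages subtract at most $\sum_j5bp_j2^{-j-1}$.

When $\omega$ is not good, the gambler's profit is still at least $-m$. Since $p_j2^{-j}\le4\eta h_0$, we obtain
$$E[\text{profit of the life}]\ge\frac b4\,p-34(J+1)b\eta h_0-2mT^{-3}.$$

By (8), no tracker fires on the first step of a life. Every credit is thus at most $1/\eta$. Over this life,
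$$\theta E\sum(c+\eta c^2)\le2\theta\Big(3h_0+\frac p\eta\Big)=\frac38b\eta h_0+\frac b8\,p .$$
Finally, $2mT^{-3}\le C\Lambda m\eta=b\eta h_0$. Combining these bounds,
$$E\Big[\text{profit of the life}-\theta\sum(c+\eta c^2)\Big]\ge\frac b8\,p-B.\tag{10}$$

**Step 6: summing over lives.** Let $M$ be the monitor's total number of reports. It has at most $M+1$ lives. Summing (10) gives the lower bound $(b/8)EM-B(EM+1)$. By (7), $B\le b/8$, so this is at least $-B$. This proves (5).

We have $B=O(\Lambda^2\eta m)$. Lemma 1 now gives
$$R_\Pi(T)\le\frac{16D}{b\eta^2}+O(\Lambda^2\eta KT)=O\big(K^{5/6}D^{1/3}Q^{1/6}\sqrt T\,\Lambda^{7/6}\big).\qquad∎$$

### A.4 A Learner for the Two-Cycle Family

Identify a phase with a row $a=t\bmod\tau_1$ and a column $b=t\bmod\tau_2$. Put $\ell=\lceil\log_2n\rceil+1$ and $\gamma=P\ell$.

Consider a threshold matrix $\mathbf 1[u(a)+v(b)\ge c]$, and rank its rows by $u$. In each column, the ones form a suffix of the ranks. After padding the ranks to a power of two, this suffix is a disjoint union of at most $\ell$ dyadic intervals. Each rank lies in $\ell$ dyadic intervals. So each entry is the inner product of a row vector and a column vector, both indexed by dyadic intervals and of squared norm at most $\ell$.

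For any policy, the indicator that it plays arm $i$ is a signed sum of at most $P$ threshold matrices. Concatenating their vectors gives a representation with squared norms at most $\gamma$.

Let $\mathcal X$ be the set of tuples $X=(X^1,\dots,X^K)$ of positive semidefinite matrices, indexed by the rows and columns together, such that:

- all diagonal entries are at most $\gamma$;
- $X[a,b]:=(X^i_{ab})_{i\le K}$ is a probability vector for every row $a$ and column $b$.

This set is convex and compact, and it contains a representation of every policy. At time $t$, the learner predicts $X_t[z_t]$, where $X_t$ maximizes
$$\Psi_{t-1}(X)=\sum_{s<t}\langle g(s),X[z_s]\rangle+\frac{2\gamma^2}\mu\sum_i\ln\det(\mathrm{Id}+X^i/\gamma)$$
over $\mathcal X$.

Write $Z=\mathrm{Id}+X^i/\gamma$, whose diagonal entries are at most $2$. In a symmetric direction $H$, the second derivative of $\ln\det(\mathrm{Id}+X^i/\gamma)$ is
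$$-\gamma^{-2}\|Z^{-1/2}HZ^{-1/2}\|_F^2\le-\frac{H_{ab}^2}{\gamma^2Z_{aa}Z_{bb}}\le-\frac{H_{ab}^2}{4\gamma^2}.$$
By the optimality of $X_t$, it follows that
$$\Psi_{t-1}(X)\le\Psi_{t-1}(X_t)-\frac{\|X[z_t]-X_t[z_t]\|^2}{4\mu}.$$
Hence
$$\max\Psi_t\le\max\Psi_{t-1}+\langle g(t),X_t[z_t]\rangle+\mu\|g(t)\|^2.$$
By Hadamard's inequality, each log-determinant lies in $[0,2n\ln2]$. Telescoping gives (1) with $D=3Kn\gamma^2$.

Each prediction solves a convex program of polynomial size. In our reductions the gains have polynomially bounded magnitude. Solving the programs to inverse-polynomial accuracy therefore adds only $O(1)$ to the regret. This proves Corollary 4. ∎

### A.5 A Learner That Hides Its Policy

In all the lower bounds, every arm except arm $2$ always pays $1/2$.

Fix $N$ disjoint *groups* of phases. Include each group in a set $S$ independently with probability $\alpha$, and let $s\in\{0,1\}^N$ be the indicator of $S$. The class $\Pi$ has a single policy, which plays arm $2$ on $S$ and arm $1$ elsewhere.

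The learner keeps a vector $v\in[0,1]^N$, initially $\alpha\mathbf 1$. On group $z$ it gives probability $v_z$ to arm $2$ and the rest to arm $1$. It then replaces $v_z$ by $v_z+\mu(g_2-g_1)$, clipped to $[0,1]$. Outside the groups it predicts arm $1$. Define
$$\Delta(v)=\|s-\alpha\mathbf 1\|^2-\|s-v\|^2.$$
As soon as $\Delta(v)>D$, the learner is *triggered* and follows the policy exactly from then on.

An update changes $\Delta$ by at most $1$. The usual gradient descent inequality therefore bounds the learner's regret by
$$\frac{D+1}{2\mu}+\frac\mu2\sum(g_2-g_1)^2\le\frac D\mu+\mu\sum\|g\|^2.$$
So it is a $D$-learner.

The *blind run* of a reduction is its execution with triggering disabled, cut off at the same limit on calls. In the blind run, the learner's answers carry no information about $S$. The real and blind runs agree until a state with $\Delta(v)>D$ is created.

**Lemma 7.** *Suppose that the coordinates of $s$ are independent with mean vector $\bar s$, and that $\|\bar s-\alpha\mathbf 1\|^2\le D/4$. Then $\Pr[\Delta(v)>D]\le e^{-D/2}$ for every fixed $v$.*

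*Proof.* With $w=v-\alpha\mathbf 1$,
$$\Delta(v)=2\langle s-\alpha\mathbf 1,w\rangle-\|w\|^2\le2\langle s-\bar s,w\rangle-\tfrac12\|w\|^2+2\|\bar s-\alpha\mathbf 1\|^2 .$$
Hoeffding's lemma gives $Ee^{2\langle s-\bar s,w\rangle}\le e^{\|w\|^2/2}$. Thus $Ee^{\Delta(v)}\le e^{D/2}$, and Markov's inequality applies. ∎

### A.6 Proof of Theorem 5(a)

Let each phase be its own group, and set
$$\alpha=\tfrac1{40}(D/Q)^{1/3},\qquad\epsilon=\frac1{10\sqrt m},\qquad N_0=\lfloor\alpha Q\rfloor\lfloor T/Q\rfloor .$$
Since $\alpha Q\ge1$, we have $\alpha T/4\le N_0\le\alpha T$.

Arm $2$ has independent Bernoulli rewards, with mean $\frac12+\epsilon$ on $S$ and $\frac12-\epsilon$ elsewhere. Call a round *wrong* if arm $2$ is played outside $S$, or is not played on $S$. The regret, averaged over $S$, is $\epsilon$ times the expected number of wrong rounds.

Stop the blind run immediately after its $N_0$-th pull of arm $2$, if that pull occurs. Given its observations, the coordinates of $s$ are independent. Their posterior means $\bar s_z$ are martingales. So $V=\|\bar s-\alpha\mathbf 1\|^2$ is a submartingale. Let $\bar V$ be its expected final value.

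Each phase occurs at most $m$ times, and each $(\bar s_z-\alpha)^2$ is a submartingale. Evaluating the posterior just before each pull of arm $2$, we get
$$E\sum_{\text{pulls}}(\bar s_{z_t}-\alpha)^2\le m\bar V.\tag{11}$$
A pull at phase $z$ changes $\bar s_z$ with conditional variance at most
$$\frac{(2\epsilon\bar s_z)^2}{1/4-\epsilon^2}\le34\epsilon^2\big(\alpha^2+(\bar s_z-\alpha)^2\big).$$
Therefore $\bar V\le34\epsilon^2(\alpha^2N_0+m\bar V)$. This gives
$$\bar V\le\alpha^2N_0/m\le\alpha^3Q=D/64000.$$

By Doob's inequality, $V$ ever exceeds $D/4$ with probability below $0.001$. Apply Lemma 7 conditionally at each call made while $V\le D/4$. The real run then agrees with the stopped blind run except with probability $0.011$.

Let $H$ count the pulls of arm $2$ on $S$ in the stopped blind run. We have $\bar s_z\le2\alpha+(\bar s_z-\alpha)^2/(4\alpha)$. By (11), $EH\le2.25\alpha N_0$, so $\Pr[H>N_0/2]<0.12$.

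A binomial variable is at least the floor of its mean with probability at least $1/2$ [22]. Thus $|S|\ge\lfloor\alpha Q\rfloor$ with probability at least $1/2$.

With probability above $1/3$, all three events hold: the runs agree, $H\le N_0/2$, and $|S|\ge\lfloor\alpha Q\rfloor$. If the run was stopped, it made at least $N_0-H$ wrong pulls. If it was not stopped, it missed at least $N_0-H$ rounds of $S$. The average regret is therefore at least
$$\epsilon N_0/6=\Omega\big(D^{1/3}Q^{1/6}\sqrt T\big).$$
Some fixed $S$ attains this bound. ∎

### A.7 Proof of Theorem 5(b)

We first describe an adversary that is also used for Theorem 6.

There are $N$ groups, each occurring in at least $m'$ rounds. Let $S\subseteq A$ be random sets of groups, with $\Pr[z\in A]\le1/40$ for every $z$. Given these sets, let $Z_z=1$ on $A$, and let the other $Z_z$ be independent fair bits.

Fix $\sigma>0$ with $\sigma m'\ge2$, and put $L=\lfloor\sigma m'/2\rfloor$ and $\epsilon=1/(60\sqrt L)$. On group $z$, arm $2$ has fresh Bernoulli rewards. Their mean is $\frac12+\epsilon$ if $Z_z=1$, and $\frac12-3\epsilon$ if $Z_z=0$. After arm $2$ has been pulled $L$ times in a group, that group is *exhausted* and arm $2$ pays $1/2$ there. It also pays $1/2$ outside the groups.

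Let $\xi$ be the expected fraction of groups that are exhausted at the end. Let $Y$ be the expected number of groups in $S$ that are never exhausted.

**Lemma 8.** *Suppose that $\xi\ge1/5$ or $Y\ge\sigma N/10$. Then the average regret against the policy that plays arm $2$ exactly on $S$ is at least $N\sqrt{\sigma m'}/2400$. This holds even if the player is told $A$ and $S$.*

*Proof.* Measure rewards relative to $1/2$. The policy earns at least $\epsilon m'Y$ in expectation.

Condition on $A$ and $S$, and take a group $z\notin A$. Let $n_1$ and $n_0$ be the expected numbers of pulls of arm $2$ in this group, capped at $L$, given $Z_z=1$ and $Z_z=0$. The player's expected gain from the group is
$$\tfrac\epsilon2(n_1-3n_0)=\epsilon(n_1-n_0)-\tfrac\epsilon2(n_1+n_0).$$
The two laws of the group's $L$ outcomes have relative entropy at most $72L\epsilon^2$. By Pinsker's inequality, $n_1-n_0\le L/10$. The gain is thus at most $\epsilon L(0.1-\Pr[z\text{ is exhausted}])$.

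For $z\in A$, the gain is at most $\epsilon L\le\epsilon L(2-\Pr[z\text{ is exhausted}])$.

Summing over groups and averaging, the regret is at least
$$\epsilon m'Y+\epsilon LN(\xi-0.15).$$
Under either hypothesis, this is at least $\epsilon LN/20$. The lemma follows from $L\ge\sigma m'/4$. ∎

To prove Theorem 5(b), we may assume $T\ge1000D$, since otherwise part (a) suffices. Put
$$N=\min\big\{Q,\lfloor(DT^2)^{1/3}/50\rfloor\big\}\ge D.$$
Form $N$ groups of $\lfloor Q/N\rfloor$ phases each, and take $m'=T/(4N)$. Use the learner of Appendix A.5 with $\alpha=\frac1{40}\sqrt{D/N}$. Set $A=S$ and $\sigma=\alpha$. Then $\sigma m'\ge2$ and $\alpha N\ge1$.

The blind run depends on $S$ only through $Z$. Given $Z$, the coordinates of $s$ are independent, with means in $[0,2\alpha]$. Hence $\|\bar s-\alpha\mathbf 1\|^2\le\alpha^2N\le D/4$. By Lemma 7, the real and blind runs differ with probability at most $0.01$.

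Suppose that $\xi<1/5$. The blind run then exhausts at most $0.21N$ groups in expectation, and so at most $0.42\alpha N$ groups of $S$. By Cauchy–Schwarz, the event that the runs differ contributes at most $\sqrt{0.01\,E|S|^2}\le0.15\alpha N$ further groups of $S$. Thus $Y\ge0.43\alpha N$.

Lemma 8 therefore applies in every case. It gives regret $\Omega(\sqrt{\alpha NT})=\Omega((DN)^{1/4}\sqrt T)$ for some fixed $S$ and $Z$. By the choice of $N$, this is the stated bound. ∎

### A.8 Proof of Theorem 6

We may decrease $\delta$ so that $\delta<\min\{1/4,\ c-5/2\}$. Put $\alpha=n^{-1/2-\delta}$. Write $\approx$ for indistinguishability by polynomial-size circuits.

**Planted matrices.** Define a random $n\times n$ matrix $H_\beta$ as follows. Each row and each column joins a hidden biclique independently with probability $\beta$. Entries inside the biclique are $1$. All other entries are independent fair bits.

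For $\beta\le2\alpha$, the conjecture implies $H_\beta\approx H_0$. To see this, take $M=\lceil n^{1+\delta}\rceil$ and $k=\lceil\beta M\rceil=O(\sqrt n)$. Read the adjacency matrix between two fixed disjoint sets of $n$ vertices. Drawing $2n$ times from a two-colour urn of size $M$, with or without replacement, gives laws within total variation $O(n/M)$ [23]. Replacing $k/M$ by $\beta$ changes the law by a further $O(n/M)$.

Now choose a row $a$ and a column $b$ uniformly, and reveal them to the distinguisher. Let $H_\alpha^{ab}$ be $H_\alpha$ conditioned on both joining the biclique. Let $H_0^{ab}$ be $H_0$ conditioned on entry $(a,b)$ being $1$. We claim that
$$H_\alpha^{ab}\approx H_0^{ab}.\tag{12}$$

Given a matrix $H$, build a new matrix as follows. Set entry $(a,b)$ to $1$, and fill the rest of row $a$ and column $b$ with fair bits. For $a'\ne a$ and $b'\ne b$, copy $H_{a'b'}$ if the new entries $(a',b)$ and $(a,b')$ are both $1$. Otherwise use a fresh fair bit.

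On input $H_0$, the output has law $H_0^{ab}$. Now take input $H_\beta$ with $\beta=2\alpha/(1+\alpha)$. By Bayes' rule, the output has the same conditional law as $H_\alpha^{ab}$, given row $a$ and column $b$. In $H_\alpha^{ab}$, the other entries of that row and column are independent with mean $(1+\alpha)/2$. By Pinsker's inequality, the two laws differ by $O(\alpha\sqrt n)=o(1)$. This proves (12).

**The adversary.** The groups are the $N=n^2$ pairs $(t\bmod n,\ t\bmod(n+1))$ whose second coordinate is below $n$. By the Chinese remainder theorem, each occurs at least $m'=\lfloor T/(n(n+1))\rfloor$ times.

Draw $r=\lfloor1/(100\alpha)\rfloor$ independent bicliques, each with membership probability $\alpha$. Let $A$ be the union of their entries. Put $\sigma=r\alpha^2$. For large $n$, we have $\Pr[z\in A]\le\sigma\le1/40$, $\sigma\ge\alpha/200$ and $\sigma m'\ge2$. Use the adversary of Appendix A.7.

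Set $u(a)=k$ if row $a$ lies in biclique $k$ and in no other. Set $v(b)=-k$ if column $b$ lies in biclique $k$ and in no other. Set all remaining values of $u$ and $v$ to $2r$. Then
$$S=\{(a,b):u(a)+v(b)=0\}\subseteq A.$$
The policy that plays arm $2$ on $S$ and arm $1$ elsewhere comes from $F_{n,n+1,P}$, with cut points $0$ and $1$.

**The player does not exhaust $S$ preferentially.** Define a randomized test $\phi(H,a,b)$. It adds $r-1$ fresh bicliques to $H$ and calls the result $Z$. It then simulates the game, and outputs $1$ if group $(a,b)$ becomes exhausted. The adversary depends only on $Z$, so the test has polynomial size, up to negligible sampling error.

We have $E\phi(H_\alpha,a,b)=\xi$. By (12) and $H_0\approx H_\alpha$,
$$E\phi(H_\alpha^{ab},a,b)\le E\phi(H_0^{ab},a,b)+o(1)\le2E\phi(H_0,a,b)+o(1)\le2\xi+o(1).$$

Given that $a$ and $b$ lie in biclique $1$, the probability that either lies in another biclique is at most $2r\alpha\le0.02$. By symmetry among the bicliques,
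$$Y\ge r\alpha^2N\,(0.98-2\xi-o(1)).$$
If $\xi<1/5$, this is at least $\sigma N/10$ for large $n$. Lemma 8 therefore applies in every case. For some fixed choice of the bicliques and of $Z$, the regret is
$$\Omega\big(n^2\sqrt{\alpha m'}\big)=\Omega\big(n^{3/4-\delta/2}\sqrt T\big).$$
This exceeds $n^{3/4-\delta}\sqrt T$ for large $n$. ∎
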